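\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumerate}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\bs}{\mathbf s}
\newcommand{\bt}{\boldsymbol\theta}
\newcommand{\bw}{\boldsymbol\omega}
\newcommand{\cM}{\mathcal M}
\newcommand{\cW}{\mathcal W}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{Exact and efficient assessment of spatial trends\\ under a completely unknown isotropic variogram}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tests for the trend of a spatial process are usually calibrated with a variogram estimated from the same realization, although on a bounded region the variogram cannot in general be estimated consistently. This work shows that, in dimension two or more, the variogram is not needed. One realization of an isotropic Gaussian process on a ball contains independent replicates of the error of a trend estimator, and the same weights produce them under every covariance. The result is an exact Student test for a specified departure from a linear trend model, with no condition on range, smoothness or mixing. The weights can also be learned from the data without losing exactness. For every isotropic covariance, the test then matches generalized least squares with known covariance, apart from a thin boundary layer and a polynomial nuisance of degree logarithmic in the ratio of total variance to measurement noise. Versions for point observations are valid uniformly across infill and increasing-domain sampling. Finally, the departures that cannot be detected without assumptions on the variogram are characterized: they are exactly those that complete a polynomial trend surface.
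\end{abstract}
\textit{Keywords:} Spatial trends, Goodness-of-fit test, Exact calibration, Adaptive generalized least squares, Infill asymptotics

\section{Introduction}

A geostatistical model splits an observed surface into a deterministic trend and a stationary error. Inference about the trend requires the dependence structure of the error, and estimating this structure requires the trend to be removed. With a single realization, the two tasks compete for the same information \citep[see][Chapter 3]{cressie}.

The consequences for testing were documented by \citet{source}. They studied an $L_2$-test for a parametric trend, following \citet{test2020}, and compared three bootstrap calibrations. The parametric one kept the level but had almost no power. The one based on nonparametric residuals and a flexible variogram \citep{sb} rejected up to $34\%$ of true null hypotheses at the $5\%$ level. The bias correction of \citet{fcff} gave the best compromise, but no theory was provided for any of the three. Moreover, their limit theorem lets the range of dependence vanish, whereas their simulations have ranges comparable to the size of the region. The question behind that study is whether one realization suffices to calibrate a trend test when the variogram is really unknown, and how much power must be given up.

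The available answers restrict the dependence. Student statistics built from groups or orthogonal projections are justified under weak dependence \citep{im,subbarao}. \citet{mw} also cover a restricted class of strong correlations, with a bound on persistence chosen by the user. The random shift tests of \citet{wi} are asymptotically exact on increasing domains under mixing conditions. For time series, \citet{pp16} and \citet{pp18} give conditions under which the size of autocorrelation robust tests can or cannot be controlled by worst-case critical values.

Regarding efficiency, \citet{hannan} showed that generalized least squares (GLS) can be imitated in a long time series with an unknown regular spectrum. On a fixed domain with known covariance, a coefficient is consistently estimable exactly when its regressor lies outside the reproducing kernel Hilbert space of the error \citep{grenander,parzen}. Recent work studies such thresholds under spatial confounding \citep{datta,huang}, and efficient estimation of covariance parameters for spectra with power-law expansions \citep{castruccio}. No earlier result seems to give an exact pivot with nearly GLS efficiency over all isotropic covariances on a fixed domain.

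The present work provides one. Theorem~\ref{th:exact} constructs a statistic with exactly Student's distribution under every isotropic Gaussian error. Theorem~\ref{th:oracle}, the main result, shows that its weights can be learned from the same realization so as to match GLS, in a nonasymptotic sense and uniformly over the covariance. As a consequence, the Grenander--Parzen criterion remains valid in the interior of a ball when the covariance is unknown. Theorem~\ref{th:limits} determines exactly which families of departures can be detected. It implies that no omnibus test, however calibrated, can both keep its level under all isotropic variograms and detect all large smooth departures.

Some ingredients are classical. The expansion of an isotropic field in spherical harmonics is in \citet{yadrenko}. It is known in optics that the variance of a Zernike coefficient depends only on its radial degree \citep{noll}. Sample splitting for adaptive estimation is used as in \citet{bickel}. Polynomial flat limits of kernels are well studied \citep{flat}, and degenerate limits of covariance matrices are the obstruction identified by \citet{pp16}. The new steps are the exact replication of a general weighted average, and the estimation of the covariance with small relative error simultaneously over an infinite-dimensional space of weights.

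Section~\ref{sec:inference} introduces the model and states the exactness and efficiency results. Section~\ref{sec:practice} deals with finitely many observation sites. The limits of the approach are established in Section~\ref{sec:limits}, and Section~\ref{sec:discussion} contains some final comments. Proofs are collected in the Appendix.

\section{Inference for spatial trends}
\label{sec:inference}

Let $D\subset\R^d$, $d\ge2$, be bounded and open, and let $B_a$ be the ball of radius $a$ centered at the origin. Coordinates are chosen so that $B=B_1\subset D$. In this section the whole surface is recorded, so the data are the weighted averages
\[
Z(\varphi)=\ip{m}{\varphi}+\varepsilon(\varphi),\qquad \varphi\in L^2(D),
\]
where $m$ is the trend. The following assumptions are made.
\begin{enumerate}[{(A}1)]
\item The error is the sum of a zero-mean stationary isotropic Gaussian process, with continuous covariance and variance $\sigma^2$, and an independent Gaussian white noise of intensity $\tau^2\ge0$.
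\item The null model $\cM\subset L^2(D)$ is a linear space of dimension $p$, and $m=v+\beta g$ with $v\in\cM$, $\beta\in\R$ and a known departure $g\in L^2(D)$.
\end{enumerate}
The white noise represents the nugget: $n$ evenly spread sites with nugget $c_0$ correspond to $\tau^2=c_0|D|/n$. Write $\cW=\cM+\operatorname{span}(g)$. The testing problem is
\[
H_0:\ m\in\cM\qquad\text{vs.}\qquad H_a:\ m\in\cW\setminus\cM .
\]

Let $\hat\varphi(\bw)=\int e^{-i\bw\cdot\bs}\varphi(\bs)d\bs$, let $\mu$ be the uniform probability on the unit sphere, and put
\[
A_{\varphi,\psi}(r)=\int\hat\varphi(r\bt)\overline{\hat\psi(r\bt)}\,\mu(d\bt),\qquad A_\varphi=A_{\varphi,\varphi}.
\]
By Bochner's theorem, the covariance in (A1) takes the form
\begin{equation}\label{eq:cov}
\operatorname{Cov}\{\varepsilon(\varphi),\varepsilon(\psi)\}=\int_{[0,\infty)}A_{\varphi,\psi}\,dF,\qquad F(dr)=F_0(dr)+\lambda_d\tau^2r^{d-1}dr .
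\end{equation}
Here $F_0$ is an arbitrary measure of mass $\sigma^2$ and $\lambda_d$ is a constant. The class of all such $F$ is denoted by $\cF$, and $Q_F(\varphi)=\operatorname{Var}\varepsilon(\varphi)$. The measure $F$ is called \emph{regular} if $F(dr)\ge a^{-1}(1+r)^{-a}r^{d-1}dr$ for some $a>0$. This holds whenever the error has a Mat\'ern or white noise component, whatever else it contains. Regularity is assumed only where stated.

\subsection{Spatial trend estimation}

A \emph{contrast} is a weight function $\varphi\perp\cM$ with $\ip\varphi g=1$, so that $Z(\varphi)$ is unbiased for $\beta$. If $F$ were known, the variance of GLS on a region $U$ would be
\[
\cG(F,\cM,U)=\inf\{Q_F(\varphi):\ \varphi\in L^2(U),\ \varphi\perp\cM,\ \ip\varphi g=1\}.
\]
This is the benchmark used below.

Let $\cP_k$ be the space of polynomials of degree less than $k$, with $\cP_0=\{0\}$. Fix an orthonormal basis of $L^2(\mu)$ made of real spherical harmonics $Y$, and let $\ell(Y)$ be the degree of $Y$. Since $d\ge2$, for each integer $x$ there are at least $x$ even and at least $x$ odd harmonics of degree at most $x$. A \emph{profile of type $a$} is an even or odd entire function $u$ of exponential type at most $a$, real on $\R$, with $\int_0^\infty u^2r^{d-1}dr<\infty$.

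\begin{lemma}\label{lem:profile}
Let $u$ be a profile of type $a$ with the parity of $Y$ and a zero of order at least $\ell(Y)$ at the origin. Then $(-i)^{\ell(Y)}u(r)Y(\bt)$ is the Fourier transform, at $r\bt$, of a real function $[u,Y]\in L^2(B_a)$, and
\begin{equation}\label{eq:rep}
A_{[u,Y],[\tilde u,\tilde Y]}=\mathbb I_{\{Y=\tilde Y\}}\,u\tilde u .
\end{equation}
Every $\varphi\in L^2(B_a)$ is an orthogonal sum $\sum_Y[u_Y,Y]$. Moreover, $\varphi\perp\cP_k$ if and only if every $u_Y$ has a zero of order at least $k$ at the origin.
\end{lemma}

The function $\varphi$ is said to \emph{use} $Y$ if $u_Y\ne0$. By \eqref{eq:cov} and \eqref{eq:rep}, different harmonics carry independent errors. Furthermore, a profile with a zero of order $k$ can be attached to any harmonic of its parity with degree at most $k$, and the law of the error does not change. For example, if $\chi$ is a smooth radial function supported in a disc, the errors associated with
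\[
(\partial_1^2+\partial_2^2)\chi,\qquad\sqrt2(\partial_1^2-\partial_2^2)\chi,\qquad2\sqrt2\,\partial_1\partial_2\chi
\]
are independent and identically distributed under every isotropic covariance. No rigid motion maps the first function to the other two.

\subsection{Trend model assessment}

The first result replicates a weighted average whose harmonics may all have different profiles.

\begin{theorem}\label{th:exact}
Assume \textnormal{(A1)--(A2)}. Let $\varphi\in L^2(B)$ be a contrast that is orthogonal to $\cP_k$ and uses finitely many harmonics. Suppose that it leaves unused $N$ even and $N$ odd harmonics of degree at most $k$, where $\nu=N-p-1\ge1$. Then there are $\psi_1,\dots,\psi_\nu\in L^2(B)$, orthogonal to $\cW$ and using only those $2N$ harmonics, such that, with $\psi_0=\varphi$,
\begin{equation}\label{eq:gram}
A_{\psi_a,\psi_b}=\mathbb I_{\{a=b\}}A_\varphi,\qquad 0\le a,b\le\nu .
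\end{equation}
Hence $\varepsilon(\psi_0),\dots,\varepsilon(\psi_\nu)$ are independent and identically distributed for every $F\in\cF$. If $Q_F(\varphi)>0$, then
\begin{equation}\label{eq:T}
T=\frac{Z(\varphi)-\beta}{S},\qquad S^2=\frac1\nu\sum_{a=1}^\nu Z(\psi_a)^2,
\end{equation}
has exactly the $t_\nu$ distribution.
\end{theorem}

Rejecting $H_0$ when $|Z(\varphi)|>t_{\nu,1-\alpha/2}S$ therefore gives a test of exact level $\alpha$. Its power is that of a Student test with noncentrality $|\beta|Q_F(\varphi)^{-1/2}$, and increases to one with $|\beta|$. In the degenerate case $Q_F(\varphi)=0$ the test makes no errors.

A suitable $\varphi$ exists whenever $k\ge\nu+2p+2$ and $g\notin\cM+\cP_k$ on $B$. Indeed, there is then a smooth contrast orthogonal to $\cP_k$. Since a contrast is defined by $p+1$ linear equations, a combination of at most $p+1$ of its harmonic components is again a contrast. In particular, both simulation models of \citet{source}, where $g(\bs)=\sin(2\pi s_2)$, admit exact tests with any number of degrees of freedom.

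For smooth departures and the covariances of that study, any fixed $\varphi$ is already efficient up to a constant.

\begin{proposition}\label{prop:smooth}
Let $g\in C^\infty(\R^d)$ and let $\varphi$ be as in Theorem~\ref{th:exact}. There is a constant $K$ such that $Q_F(\varphi)\le K\,\cG(F,\cM,D)$ for all $F(dr)=f(r)r^{d-1}dr$ in $\cF$ with $f$ nonincreasing and $r^{d+1}f(r)$ nondecreasing. This class contains the exponential model with every range, sill and white noise intensity.
\end{proposition}

In general, good weights depend strongly on $F$ and must be learned. The harmonics are split at random into three groups. The first is used to choose $\varphi$, the second to compute $Z(\varphi)$, and the third to compute $S$. For a constant $c>0$, define
\[
M_k(dr)=e^{-q}(1+r^2/k^2)^{-q}\,r^{d-1}dr,\qquad q=\lfloor ck\rfloor .
\]
This is the spectral measure of a Mat\'ern process with smoothness of order $k$ and variance exponentially small in $k$.

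\begin{theorem}\label{th:oracle}
Assume \textnormal{(A1)--(A2)} and let $\delta,\eta\in(0,1/2)$. There are constants $c>0$ and $k_0$, depending only on $(d,p,\delta,\eta)$, with the following property. Let $k\ge k_0$ and $\Lambda>0$, and suppose that $g\notin\cM+\cP_k$ on $B_{1-\delta}$. Then, without knowledge of $F$, one can construct a data-driven randomized contrast $\varphi$, a statistic $S$ and an integer $\nu\ge ck$ such that, for every $F\in\cF$ and $m\in\cW$:
\begin{enumerate}[(a)]
\item Conditionally on $\varphi$, the statistics $\hat\beta=Z(\varphi)$ and $S$ are independent, with $\hat\beta\sim N(\beta,Q_F(\varphi))$ and $\nu S^2\sim Q_F(\varphi)\chi^2_\nu$. In particular, the Student test remains exact.
\item If $\sigma^2+\tau^2\le\Lambda$, then with probability at least $1-\eta$,
\[
Q_F(\varphi)\le(1+\eta)\,\cG_k,\qquad \cG_k=\cG(F+\Lambda M_k,\ \cM+\cP_k,\ B_{1-\delta}),
\]
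provided that $\cG_k>0$. If $\cG_k=0$, the bound is replaced by $Q_F(\varphi)\le1/k$.
\end{enumerate}
\end{theorem}

Nothing is assumed about the shape of $F$, which may have atoms, gaps or a singular part. The bound $\Lambda$ plays no role in the level. If $\tau>0$, then $\Lambda M_k\le\eta F$ as soon as $k$ exceeds a constant multiple of $\log(2\Lambda/\tau^2)$, which is of order $\log n$ in the correspondence above. Thus, up to a factor close to one, not knowing the covariance costs no more than losing a thin boundary layer of the ball and not knowing a polynomial of logarithmic degree. When the information about $\beta$ diverges, the polynomial is also free.

\begin{corollary}\label{cor:infill}
\begin{enumerate}[(a)]
\item There is a sequence of estimators, depending only on $\cM$ and $g$, that is consistent for $\beta$ under every regular $F$ such that $\cG(F,\cM,B_a)=0$ for some $a<1$. If $\cG(F,\cM,B)>0$, no estimator based on the data in $B$ is consistent, even with $F$ known.
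\item Let $F$ be regular with $\cG(F,\cM,B_{1-\delta})=0$, and let $F_\tau$ be obtained by adding white noise of intensity $\tau^2$. Apply Theorem~\ref{th:oracle} with $\Lambda=k$. For every sufficiently large $k$, and then all sufficiently small $\tau>0$,
\[
Q_{F_\tau}(\varphi)\le(1+\eta)^3\,\cG(F_\tau,\cM,B_{1-\delta})
\]
with probability at least $1-\eta$.
\end{enumerate}
\end{corollary}

The negative half of (a) is the classical one of \citet{grenander} and \citet{parzen}. The positive half holds however slowly the information diverges. Part (b) is a fixed-domain counterpart of the result of \citet{hannan}.

\section{Testing proposal in practice}
\label{sec:practice}

Suppose now that only $Z_i=m(\bs_i)+\varepsilon(\bs_i)+e_i$ is observed, at sites $\bs_1,\dots,\bs_n\in B$. Here $\varepsilon$ satisfies (A1) with $\tau=0$, and the $e_i$ are independent $N(0,c_0)$ variables, independent of $\varepsilon$. Let $2k'$ be the order of the zero of $A_\varphi$ at the origin. The test of Theorem~\ref{th:exact} is implemented as follows.

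\medskip\noindent\textbf{Algorithm 1}
\begin{enumerate}[1.]
\item Choose $k$, and reserve $N$ even and $N$ odd harmonics of degree at most $k$.
\item Choose a contrast $\varphi\perp\cP_k$ on finitely many other harmonics, for instance by minimizing its variance under a working variogram.
\item Compute $\psi_1,\dots,\psi_\nu$ as in the proof of Theorem~\ref{th:exact}.
\item For $a=0,\dots,\nu$, put $w_{ai}=n^{-1}\{|B|\psi_a(\bs_i)+\gamma_a(\bs_i)\}$, where $\gamma_a\in\cW+\cP_{k'}$ solves
\[
\sum_iw_{ai}f(\bs_i)=\ip{\psi_a}{f}\quad\text{for all }f\in\cW+\cP_{k'}.
\]
Set $\gamma_a=0$ if this linear system is singular.
\item Compute \eqref{eq:T} with $Z(\psi_a)$ replaced by $\sum_iw_{ai}Z_i$, and call the result $T_n$. Reject $H_0$ if $|T_n|>t_{\nu,1-\alpha/2}$ at $\beta=0$.
\end{enumerate}

The functions $\psi_a$ are held fixed as $n$ grows, and the following conditions are considered.
\begin{enumerate}[{(A}1)]\setcounter{enumi}{2}
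\item The functions in $\cW$ are continuous on the closure of $B$, $\varphi\in C^\infty(\R^d)$, and $A_\varphi(r)>0$ for all $r>0$.
\item The sites are independent, uniform on $B$ and independent of the errors.
\item The sites are the points in $B$ of a cubic lattice whose mesh tends to zero. The covariance of $\varepsilon$ is $\int_{[0,\infty)}e^{-t\norm{\bs}^2}G(dt)$ for some finite measure $G$.
\end{enumerate}
The class in (A5) consists of the covariances that are valid in all dimensions. It includes the exponential, Mat\'ern, Gaussian and rational quadratic models.

The positivity in (A3) can be enforced with $2p+4$ spare harmonics of one parity. Take a rapidly decreasing profile $u$ with a zero of order $k$, and $\lambda\in(0,1)$ such that $u$ and $u(\lambda\,\cdot)$ have no common positive zero. For each of these two profiles, some unit combination over $p+2$ harmonics is orthogonal to $\cW$. Adding both combinations to $\varphi$ adds $u(r)^2+u(\lambda r)^2$ to $A_\varphi(r)$.

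\begin{theorem}\label{th:sites}
Under \textnormal{(A1)--(A3)} and either \textnormal{(A4)} or \textnormal{(A5)},
\[
\sup\ \big|\mathbb P(T_n\le x)-\mathbb P(t_\nu\le x)\big|\to0\quad\text{as }n\to\infty .
\]
The supremum is over $x\in\R$, $m\in\cW$, $c_0\ge0$ and all covariances allowed by the assumptions, excluding only the case of a spatially constant total error.
\end{theorem}

Since the covariance may vary arbitrarily with $n$, the theorem covers infill, increasing-domain and mixed asymptotics at once.

\section{Limits of variogram-free assessment}
\label{sec:limits}

A test is called \emph{variogram-free} if its rejection probability is at most $\alpha$ for all $m\in\cM$ and $F\in\cF$. In the next theorem, $\cW\supsetneq\cM$ is any finite-dimensional subspace of $L^2(D)$. Let $\kappa(\cM)$ be the largest $k$ such that $\cP_k\subset\cM$, and define $\kappa(\cW)$ likewise.

\begin{theorem}\label{th:limits}
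Let $0<\alpha<1$.
\begin{enumerate}[(a)]
\item If $\kappa(\cW)=\kappa(\cM)$, there is a variogram-free test whose power tends to one, for every $F\in\cF$, as $\operatorname{dist}(m,\cM)\to\infty$ with $m\in\cW$.
\item If $\kappa(\cW)>\kappa(\cM)$, then for every variogram-free test, every regular $F$ and every $\rho>0$, the infimum of the power over $\{m\in\cW:\operatorname{dist}(m,\cM)\ge\rho\}$ is at most $\alpha$.
\end{enumerate}
\end{theorem}

For example, let $\cM$ be spanned by $1$ and $(s_1-0.5)^3$, as in \citet{source}. One test detects all large combinations of $s_1$, $s_1s_2$ and $\sin(2\pi s_2)$, but no test detects all large combinations of $s_1$ and $s_2$. The choice $\cW=\cM+\cP_{\kappa(\cM)+1}$ always falls under (b). Therefore, an omnibus test must restrict the variogram, and a variogram-free test must restrict the departures.

The last result shows that the term $\Lambda M_k$ cannot be deleted from Theorem~\ref{th:oracle}, even if $1+\eta$ is replaced by a large constant.

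\begin{proposition}\label{prop:floor}
Let $k\ge1$ and $\cM=\cP_k$. There are a polynomial $g\notin\cM$ and a number $\Lambda$ with the following property. For every variogram-free test, every $a\in(0,1]$ and all $K,\eta>0$, there exist $F\in\cF$ with $\sigma^2+\tau^2\le\Lambda$ and $m=v+\beta g$ such that $\beta^2\ge K\,\cG(F,\cM,B_a)$ and the power is at most $\alpha+\eta$.
\end{proposition}

\section{Discussion}
\label{sec:discussion}

A residual bootstrap tries to manufacture replicates of the error from an estimated variogram. Under isotropy, exact replicates are already present in the data. They are unaffected by any trend in $\cW$, so there is no residual bias to correct, and the critical value is not inflated under the alternative. These are the two difficulties seen in the simulations of \citet{source}.

Several limitations remain. Gaussianity, isotropy and linearity of the null model are used throughout, and the exact tests use only the data in a ball. Theorem~\ref{th:oracle} is proved for a continuous record, while Theorem~\ref{th:sites} concerns weights that do not depend on the data. The constants in Theorem~\ref{th:oracle} have not been optimized and are far from practical values. For very smooth departures, removing $\cP_k$ with large $k$ is costly, and Theorem~\ref{th:exact} with small $k$ is the relevant tool. No simulation study has been carried out. Whether the boundary layer can be removed is left open.

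\section*{Appendix. Proofs of the results}

A harmonic $Y$ is identified with its extension as a homogeneous harmonic polynomial, and $C$ denotes a constant that may change from line to line. One elementary inequality is used several times. Let $\chi\in C_c^\infty(\R^d)$ equal one on $D$. If $F$ is regular with constant $a$ and $P$ is smooth, then Plancherel's identity and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:cm}
\ip\varphi P^2\le C\,\norm{\chi P}^2_{H^{a/2}}\,Q_F(\varphi),\qquad\varphi\in L^2(D),
\end{equation}
where $H^{a/2}$ is the Sobolev space and $C=C(a,d)$. By the Cameron--Martin theorem, adding $P$ to the trend then changes the law of $Z$ by at most $C\norm{\chi P}_{H^{a/2}}$ in total variation.

\subsection*{A.1 Exact replicates}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
Write $\ell=\ell(Y)$ and $u(z)=z^\ell h(z^2)$ with $h$ entire. Since $u\in L^2(\R)$, the Paley--Wiener theorem gives $|h(z^2)|\le Ce^{a|\operatorname{Im}z|}$. If $\mathbf z\in\mathbb C^d$ and $z^2=\mathbf z\cdot\mathbf z$, then
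\[
2(\operatorname{Im}z)^2=|z^2|-\operatorname{Re}z^2\le2\norm{\operatorname{Im}\mathbf z}^2 .
\]
So the entire function $(-i)^\ell Y(\mathbf z)h(\mathbf z\cdot\mathbf z)$ is bounded by $C(1+\norm{\mathbf z})^\ell e^{a\norm{\operatorname{Im}\mathbf z}}$. On $\R^d$ it is square integrable and Hermitian. By the Paley--Wiener--Schwartz theorem, it is the transform of a real function in $L^2(B_a)$. Identity \eqref{eq:rep} follows from the orthonormality of the harmonics.

Given $\varphi\in L^2(B_a)$, put $u_Y(z)=i^\ell\int\hat\varphi(z\bt)Y(\bt)\mu(d\bt)$. This is a profile of type $a$ with the parity of $Y$. It has a zero of order at least $\ell$, because $Y$ is orthogonal on the sphere to polynomials of lower degree. Expanding $\hat\varphi$ on each sphere gives $\varphi=\sum_Y[u_Y,Y]$. Finally, $\varphi\perp\cP_k$ means that the homogeneous Taylor terms of $\hat\varphi$ of degree less than $k$ vanish. This holds exactly when the corresponding terms of every $u_Y$ vanish.
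\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
The function $A=A_\varphi=\sum_Yu_Y^2$ is even and entire of exponential type at most $2$. It is bounded and nonnegative on $\R$. By the Fej\'er--Riesz--Akhiezer theorem \citep[Section 7.5]{boas}, such a function can be written as $A(z)=w(z)\overline{w(\bar z)}$, where $w$ is entire of type at most $1$ and has no zeros in the open lower half-plane.

The zeros of $w$ are those of $A$ in the open upper half-plane, together with the real zeros of $A$ at half their multiplicity. They are invariant under $z\mapsto-\bar z$. By Hadamard's theorem, $\overline{w(-\bar z)}/w(z)$ is therefore the exponential of an affine function. It has modulus one on both coordinate axes, so it is constant. After multiplying $w$ by a unimodular constant, $w(-r)=\overline{w(r)}$ on $\R$. Then
\[
u_+(z)=\frac{w(z)+w(-z)}2,\qquad u_-(z)=\frac{w(z)-w(-z)}{2i}
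\]
are real on $\R$, respectively even and odd, and satisfy $u_+^2+u_-^2=A$. Since $u_\pm^2\le A$ on $\R$, both are profiles of type $1$ with a zero of order at least $k$ at the origin.

Let $Y_j^+$ and $Y_j^-$, $j\le N$, be the unused even and odd harmonics, and put
\[
\tilde\psi_j=[u_+,Y_j^+]+[u_-,Y_j^-].
\]
By \eqref{eq:rep}, $A_{\tilde\psi_i,\tilde\psi_j}=\mathbb I_{\{i=j\}}A$ and $A_{\tilde\psi_j,\varphi}=0$. The vectors $(\ip f{\tilde\psi_j})_{j\le N}$, $f\in\cW$, form a space of dimension at most $p+1$. Choose orthonormal vectors $\mathbf o_1,\dots,\mathbf o_\nu\in\R^N$ orthogonal to it, and set $\psi_a=\sum_jo_{aj}\tilde\psi_j$. These functions are orthogonal to $\cW$ and satisfy \eqref{eq:gram}. The remaining claims follow from \eqref{eq:cov} and Gaussianity.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
The monotonicity conditions give
\[
f(1)\min(1,r^{-d-1})\le f(r)\le f(1)\max(1,r^{-d-1}).
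\]
Since $k\ge1$, $A_\varphi(r)=O(r^2)$ at the origin, and the upper bound yields $Q_F(\varphi)\le Cf(1)$. The lower bound and \eqref{eq:cm}, applied to $F/f(1)$ and $P=g$, show that every contrast has variance at least $f(1)/C$.
\end{proof}

\subsection*{A.2 Adaptive efficiency}

\begin{proof}[Proof of Theorem~\ref{th:oracle}]
Put $\xi=\eta/100$, $\varrho=\xi^2/(2p+2)$ and $L=\lceil4/\xi\rceil$. A number $\zeta\in(0,\varrho)$, depending only on $(p,\delta,\eta)$, is fixed in Step 5. Put
\[
h=\zeta/L,\qquad c_1=\delta h/40,\qquad c=c_1/1000,
\]
\[
R_j=\frac k{16}e^{jh},\qquad x_j=\lfloor\delta R_j/7\rfloor,\qquad\Delta_j=\lceil16\zeta R_j\rceil .
\]
Throughout, $k$ is large, and all constants and $o(1)$ terms depend only on $(d,p,\delta,\eta)$. Write $Q=Q_{F+\Lambda M_k}$. For a function $u$ of one variable, write $\norm u_F^2=\int u^2dF$ and $Q(u)=\int u^2d(F+\Lambda M_k)$, so that $Q(\varphi)=\sum_YQ(u_Y)$.

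A contrast is called \emph{admissible} if it belongs to $L^2(B_{1-\delta})$, is orthogonal to $\cP_k$ and uses finitely many harmonics. Truncating a harmonic expansion preserves orthogonality to $\cP_k$, and a dense subspace is dense in every closed affine subspace of finite codimension. Since $Q$ is continuous on $L^2$, the infimum of $Q$ over admissible contrasts is $\cG_k$.

\medskip\emph{Step 1: splitting the harmonics.}
Assign each harmonic independently to the training group with probability $\varrho$, to the calibration group with probability $\varrho$, and otherwise to the estimation group.

Fix an admissible $\varphi^0$, with nonzero harmonic components $\varphi_Y$, and a basis $v_1,\dots,v_p$ of $\cM$. Let
\[
\mathbf z_Y=Q(\varphi_Y)^{-1/2}\big(\ip{\varphi_Y}g,\ip{\varphi_Y}{v_1},\dots,\ip{\varphi_Y}{v_p}\big)',\qquad J=\sum_Y\mathbf z_Y\mathbf z_Y',
\]
and let $J_1$ be the same sum over the estimation group. The function $\sum_Yt_YQ(\varphi_Y)^{-1/2}\varphi_Y$ is admissible exactly when $\sum_Yt_Y\mathbf z_Y=\mathbf e=(1,0,\dots,0)'$, and its value of $Q$ is $\sum_Yt_Y^2$. The smallest such value is $\mathbf e'J^+\mathbf e\le Q(\varphi^0)$, where $J^+$ is the pseudoinverse.

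Now $\mathbb E\operatorname{tr}\{J^+(J-J_1)\}\le2\varrho(p+1)=\xi^2$. By Markov's inequality, $(1-\xi)J\le J_1\le J$ with probability at least $1-\xi$. In that case,
\begin{equation}\label{eq:split}
\text{some admissible contrast on the estimation group has }Q\le Q(\varphi^0)/(1-\xi).
\end{equation}

Let $E$ be the event that the estimation group carries an admissible contrast and that, for every integer $x\ge x_0$ and each parity, the other two groups each contain at least $\varrho x/2$ harmonics of that parity and of degree at most $x$. This event does not involve $F$ or the data. Chernoff's bound gives
\[
\mathbb P(E^c)\le\xi+4\sum_{x\ge x_0}e^{-\varrho x/8}\le2\xi .
\]
The procedure draws the assignment conditionally on $E$. Then \eqref{eq:split} holds with probability at least $1-2\xi$.

\medskip\emph{Step 2: functions with a multiple zero.}
Let $\mathcal H_+$ and $\mathcal H_-$ be the spaces of even and odd entire functions of type at most $1-\delta$, real on $\R$, with
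\[
\norm u_*^2=\int_\R u(r)^2(1+r^2/k^2)^{-q}dr<\infty .
\]
They contain the profiles of all admissible contrasts. By the Plancherel--P\'olya theorem \citep[Section 6.7]{boas}, the function $e^{i(1-\delta)z}u(z)(1-iz/k)^{-q}$ lies in the Hardy space $H^2$ of the upper half-plane, with norm $\norm u_*$. Its modulus is therefore at most $(4\pi\operatorname{Im}z)^{-1/2}\norm u_*$. The lower half-plane is treated by symmetry. Averaging the resulting bound for $u$ over a circle of radius one, and using $q\le k$, gives
\begin{equation}\label{eq:growth}
|u(z)|\le Ce^{(1-\delta)|\operatorname{Im}z|}(1+|z|/k)^q\norm u_*,\qquad z\in\mathbb C .
\end{equation}
In particular, $\mathcal H_\pm$ are Hilbert spaces on which evaluation of any derivative is continuous.

Suppose that $u$ has a zero of order at least $n$ at $x\ge0$. Apply the maximum principle to $u(z)/(z-x)^n$ on the disc $|z-x|\le n$. Since $(1+|z|/k)^q\le e^{c|z|}$ and $e/8<1/e$,
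\begin{equation}\label{eq:zero}
|u(r)|\le Ce^{-n+c(x+n)}\norm u_*\qquad\text{for }|r-x|\le n/8 .
\end{equation}
If $u$ has a zero of order $k$ at the origin, this gives $|u|\le Ce^{-k/2}\norm u_*$ on $[0,k/8]$. The interval $[-1,1]$ then contributes at most half of $\norm u_*^2$. Hence, for such $u$ and for $\sigma^2+\tau^2\le\Lambda$,
\begin{equation}\label{eq:low}
\Lambda\norm u_*^2\le4e^{ck}Q(u),\qquad\int_{[0,k/8]}u^2dF\le C\Lambda k^de^{-k}\norm u_*^2=o(1)\,Q(u).
\end{equation}

\medskip\emph{Step 3: frequency windows.}
For $j\ge0$, put $y_j=hR_j/9$, $n_j=\lfloor\delta y_j/4\rfloor$ and $l_j=\lfloor\delta R_j/(4\pi)\rfloor$, so that $n_j\ge c_1R_j$. Let $K_j$ be the probability density proportional to $\{\sin(x/y_j)/(x/y_j)\}^{2n_j}$. Its normalizing integral is at least $y_j/(C\sqrt{n_j})$, and so
\begin{equation}\label{eq:tail}
\int_{|x|>t}K_j(x)dx\le C\sqrt{n_j}\,(y_j/t)^{2n_j-1}.
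\end{equation}
With $I_j=\{x:R_j\le|x|\le R_{j+L}\}$, define
\[
b_j(r)=(\mathbb I_{I_j}*K_j)(r)\cdot\mathbb P\Big\{\operatorname{Bin}\Big(2l_j,\ \sin^2\frac{\pi r}{2R_j}\Big)\ge l_j\Big\}.
\]
Each factor is even, entire of type at most $\delta/2$, and takes values in $[0,1]$ on $\R$. The second factor has a zero of order $2l_j\ge x_j$ at the origin.

If $r\ge0$ lies outside $[R_{j-1},R_{j+L+1}]$, its distance $t$ to $I_j$ is at least $hR_j/2$. Then $2+r/R_j\le4+t/R_j\le t/y_j$, and \eqref{eq:tail} gives
\begin{equation}\label{eq:window}
b_j(r)\le(2+r/R_j)^{-n_j}.
\end{equation}
On $[R_{j+1},R_{j+L-1}]$, one has $b_j=1-o(1)$ uniformly in $j$. For the first factor this follows from \eqref{eq:tail}. For the second it follows from Chebyshev's inequality, since the success probability there exceeds $0.9$.

Every $r\ge0$ belongs to at most $L+3$ of the intervals $[R_{j-1},R_{j+L+1}]$. Every $r\ge k/8$ belongs to at least $L-2$ of the intervals $[R_{j+1},R_{j+L-1}]$. Thus $\Xi=L^{-1}\sum_{j\ge0}b_j^2$ satisfies
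\begin{equation}\label{eq:unity}
\Xi\le1+\xi\ \text{ on }[0,\infty),\qquad\Xi\ge1-\xi\ \text{ on }[k/8,\infty).
\end{equation}

\medskip\emph{Step 4: reduction to spaces of low dimension.}
In $\mathcal H_\pm$, let $\Pi_j$ be the orthogonal projection whose kernel consists of the functions with a zero of order at least $\Delta_j$ at $R_j$. The space $\mathcal E_j^\pm=\{b_j\Pi_ju:u\in\mathcal H_\pm\}$ has dimension at most $\Delta_j$ and does not depend on $F$. Note that $q\le16cR_j$, so $n_j-q\ge0.98c_1R_j$. By \eqref{eq:growth} and \eqref{eq:window}, the elements of $\mathcal E_j^\pm$ are profiles of type $1$. They have a zero of order at least $x_j$ at the origin.

Consider the remainder $b_j(u-\Pi_ju)$, where $\norm{u-\Pi_ju}_*\le\norm u_*$. On $[R_{j-1},R_{j+L+1}]$ one has $|r-R_j|\le\Delta_j/8$, so \eqref{eq:zero} bounds the remainder by $Ce^{-(16\zeta-2c)R_j}\norm u_*$. Elsewhere on $[0,\infty)$, use \eqref{eq:growth}, \eqref{eq:window} and $1+r/k\le(1+R_j/k)(2+r/R_j)$. These bound it by $Ce^{cR_j}(2+r/R_j)^{q-n_j}\norm u_*$. In both cases,
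\[
|b_j(u-\Pi_ju)|(r)\le e^{-c_1R_j/2}(1+r)^{-d}\norm u_*,\qquad r\ge0 .
\]

Now let $\sigma^2+\tau^2\le\Lambda$, so that $\int(1+r)^{-2d}dF\le C\Lambda$, and let $u$ have a zero of order $k$ at the origin. By \eqref{eq:low} and $c<c_1/16$,
\[
\sum_j\norm{b_j(u-\Pi_ju)}_F^2\le C\Lambda e^{-c_1k/16}\norm u_*^2=o(1)\,Q(u).
\]
By \eqref{eq:low} and \eqref{eq:unity}, the quantity $L^{-1}\sum_j\norm{b_ju}_F^2=\int\Xi u^2dF$ differs from $\norm u_F^2$ by at most $\{\xi+o(1)\}Q(u)$. The triangle inequality in $\ell^2(L^2(F))$ then gives
\begin{equation}\label{eq:blocks}
\Big|L^{-1}\sum_j\norm{b_j\Pi_ju}_F^2-\norm u_F^2\Big|\le2\xi\,Q(u).
\end{equation}

\medskip\emph{Step 5: estimating the covariance.}
Fix $j$ and a parity. Take the first $N_j=\lceil\varrho x_j/2\rceil$ training harmonics $Y_i$ of that parity and of degree at most $x_j$. For $e\in\mathcal E_j^\pm$, the mean of the vector $(Z([e,Y_i]))_{i\le N_j}$ lies in the known space
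\[
U_j=\operatorname{span}\big\{(\ip f{[\tilde e,Y_i]})_{i\le N_j}:\ f\in\cW,\ \tilde e\in\mathcal E_j^\pm\big\},\qquad\dim U_j\le(p+1)\Delta_j .
\]
Let $N_j'=\dim U_j^\perp$. Since $N_j\sim\varrho\delta R_j/14$ and $\Delta_j\sim16\zeta R_j$, the number $\zeta$ can be fixed so that $N_j'\ge N_j/2$ and $\Delta_j\le\xi^2N_j'/36$ for all $j$.

Project the vector onto $U_j^\perp$, and let $\hat S_j(e)$ be the squared length of the projection divided by $N_j'$. By \eqref{eq:rep}, the coordinates of the projection in an orthonormal basis are $N_j'$ independent copies of a centered Gaussian linear form on $\mathcal E_j^\pm$ with variance $\norm e_F^2$.

The singular values of an $N\times\Delta$ standard Gaussian matrix lie within $\sqrt\Delta+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ \citep[Theorem II.13]{ds}. Apply this with $t=\xi\sqrt{N_j'}/6$ on the quotient of $\mathcal E_j^\pm$ by the null space of $\norm\cdot_F$. Outside an event of probability at most $4\sum_je^{-\xi^2N_j/144}\le\xi$,
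\[
|\hat S_j(e)-\norm e_F^2|\le\xi\norm e_F^2\qquad\text{for all }j\text{ and all }e\in\mathcal E_j^\pm .
\]
Define
\[
\hat Q(u)=L^{-1}\sum_j\hat S_j(b_j\Pi_ju)+\Lambda\int u^2dM_k,\qquad\hat Q(\varphi)=\sum_Y\hat Q(u_Y).
\]
If $\sigma^2+\tau^2\le\Lambda$, then \eqref{eq:blocks} shows that, with probability at least $1-\xi$,
\begin{equation}\label{eq:learn}
|\hat Q(\varphi)-Q(\varphi)|\le4\xi\,Q(\varphi)\qquad\text{simultaneously for all admissible }\varphi .
\end{equation}

\medskip\emph{Step 6: conclusion.}
Fix a countable list of admissible contrasts which, for every finite set of harmonics, contains an $L^2$-dense subset of the admissible contrasts on that set. Keep the members that use only the estimation group, and let $\iota$ be the infimum of $\hat Q$ over them. Let $\varphi$ be the first member with $\hat Q\le(1+\xi)\iota$ if $\iota>0$, and the first with $\hat Q\le1/(2k)$ if $\iota=0$. Construct $S$ by Theorem~\ref{th:exact}, using $N=\lceil\varrho k/2\rceil$ calibration harmonics of each parity. Then $\nu=N-p-1\ge ck$.

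The functions $\varphi,\psi_1,\dots,\psi_\nu$ depend only on the assignment and on the training data. Conditioning on these leaves the law of the errors on the other harmonics unchanged. So Theorem~\ref{th:exact} applies conditionally, which proves (a).

For (b), both \eqref{eq:split} and \eqref{eq:learn} hold with probability at least $1-3\xi$. If $\cG_k>0$, take $Q(\varphi^0)\le(1+\xi)\cG_k$. Then $\iota>0$ by \eqref{eq:learn}, and
\[
Q_F(\varphi)\le\frac{\hat Q(\varphi)}{1-4\xi}\le\frac{(1+\xi)^2(1+4\xi)}{(1-\xi)(1-4\xi)}\,\cG_k\le(1+\eta)\cG_k .
\]
If $\cG_k=0$, take $Q(\varphi^0)\le1/(4k)$. Then $\hat Q(\varphi)\le1/(2k)$ whether or not $\iota=0$, and so $Q_F(\varphi)\le1/k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:infill}]
Let $F$ be regular with $\cG(F,\cM,B_a)=0$. By \eqref{eq:cm}, $g\notin\cM+\cP_k$ on $B_a$ for any $k$. Take a basis $P_1,\dots,P_l$ of $\cP_k$ modulo $\cM$ on $B_a$, and functions $\chi_i\in L^2(B_a)$, orthogonal to $\cW$, with $\ip{\chi_i}{P_j}=\mathbb I_{\{i=j\}}$. For a contrast $\varphi\in L^2(B_a)$,
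\[
\varphi^\sharp=\varphi-\sum_i\ip\varphi{P_i}\chi_i
\]
is a contrast orthogonal to $\cP_k$, and $Q_F(\varphi^\sharp)\le CQ_F(\varphi)$ by \eqref{eq:cm}. Moreover, $(1+r)^2\le2k^2(1+r^2/k^2)$. Regularity therefore implies that, for any fixed $\eta'>0$, $kM_k\le\eta'F$ once $q/\log k$ is large enough. In that case $\cG(F+kM_k,\cM+\cP_k,B_a)=0$.

(a) Apply Theorem~\ref{th:oracle} with $\delta_i,\eta_i\to0$ and $\Lambda=k_i$, taking $k_i\ge k_0$ so large that $q_i/\log k_i\to\infty$. Set the estimator to zero if the theorem does not apply. Eventually $\cG_{k_i}=0$. The conditional variance is then at most $1/k_i$ with probability at least $1-\eta_i$, which gives consistency.

Conversely, suppose that $\cG(F,\cM,B)>0$. Then $\ip\cdot g$ is bounded by a multiple of $Q_F^{1/2}$ on $\{\varphi\in L^2(B):\varphi\perp\cM\}$. A Hahn--Banach extension to $L^2(B)$ has the form $\ip\cdot{g+v}$ with $v\in\cM$. By the Cameron--Martin theorem, the trends $0$ and $g+v$ give equivalent laws on $B$, so consistency is impossible.

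(b) Take $a=1-\delta$. Let $\varphi_\tau$ attain $\cG(F_\tau,\cM,B_a)$, and put $x_\tau=Q_{F_\tau}(\varphi_\tau)^{-1/2}\varphi_\tau$. Then $Q_F(x_\tau)\le1$ and $\tau\norm{x_\tau}_{L^2}\le1$. For $\psi\in L^2(B_a)$ orthogonal to $\cW$, optimality gives
\[
\int A_{x_\tau,\psi}\,dF=-\tau^2\ip{x_\tau}\psi\to0\qquad\text{as }\tau\to0 .
\]
Such $\psi$ are $Q_F$-dense among the functions orthogonal to $\cM$, because there are contrasts with arbitrarily small $Q_F$. Hence $x_\tau\to0$ weakly in the $Q_F$-completion of that space, and $\ip{x_\tau}{P_i}\to0$ by \eqref{eq:cm}. It follows that $Q_{F_\tau}(\varphi_\tau^\sharp)=\{1+o(1)\}Q_{F_\tau}(\varphi_\tau)$. For large $k$ one has $kM_k\le\eta F$, and therefore $\cG_k\le(1+\eta)^2\cG(F_\tau,\cM,B_a)$ for small $\tau$. Theorem~\ref{th:oracle}(b) completes the proof.
\end{proof}

\subsection*{A.3 Point observations}

\begin{proof}[Proof of Theorem~\ref{th:sites}]
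Write $A=A_\varphi$, $f_a=|B|\psi_a$ and $\lambda=|B|\norm\varphi_{L^2}^2$. The profiles $u_\pm$ in the proof of Theorem~\ref{th:exact} are bounded by $A^{1/2}$, which decreases rapidly, so all the $\psi_a$ are smooth. By \eqref{eq:gram}, they are orthogonal to $\cP_{k'}$, and the average of $f_af_b$ over $B$ is $\lambda\mathbb I_{\{a=b\}}$.

Fix a basis of $\cW+\cP_{k'}$ on $B$. Its empirical Gram matrix converges to a nonsingular limit. So the system in Step 4 of Algorithm 1 is nonsingular with probability tending to one, and the argument is restricted to this event. The coefficients of $\gamma_a$ are $O_p(n^{-1/2})$ under (A4) and $o(1)$ under (A5).

Given the sites, the vector $(\sum_iw_{ai}Z_i)_a$ is Gaussian with mean $(\beta,0,\dots,0)$. Its covariance is $\Gamma=\int\Gamma(r)F(dr)+c_0\Gamma(\infty)$, where
\[
\Gamma(r)_{ab}=\sum_{i,j}w_{ai}w_{bj}\,\Omega(r\norm{\bs_i-\bs_j}),\qquad\Gamma(\infty)_{ab}=\sum_iw_{ai}w_{bi},
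\]
and $\Omega(x)=\int e^{ix\theta_1}\mu(d\bt)$. Since $T_n$ is scale invariant, it suffices to find scalars $\bar v>0$ such that $\Gamma/\bar v\to\mathbf I$ in probability, uniformly over the covariances.

\medskip\emph{Low frequencies.}
Fix $R$. For $0<\norm\bw\le R$, subtract from $e^{-i\bw\cdot\bs}$ its Taylor polynomial in $\bs$ of degree less than $k'$, and divide by $\norm\bw^{k'}$. The resulting functions are uniformly bounded and equicontinuous on $B$. The weights integrate $\cP_{k'}$ exactly, so the uniform convergence of averages over this class gives
\[
\sum_iw_{ai}e^{-i\bw\cdot\bs_i}=\hat\psi_a(\bw)+o_p(1)\norm\bw^{k'}
\]
uniformly for $\norm\bw\le R$. By (A3), $A(r)/r^{2k'}$ is bounded away from zero on $(0,R]$. Therefore
\begin{equation}\label{eq:lowfreq}
\norm{\Gamma(r)-A(r)\mathbf I}\le o_p(1)\,A(r)\qquad\text{uniformly on }[0,R].
\end{equation}
Under (A5), the $o_p(1)$ term is deterministic.

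\medskip\emph{Random sites.}
Let $\mathcal K_r$ be the positive operator with kernel $\Omega(r\norm{\bs-\mathbf t})$ on $L^2$ of the uniform law on $B$, and let $h(r)\le1$ be its Hilbert--Schmidt norm. Since $d\ge2$, $\Omega$ vanishes at infinity, and so $h(r)\to0$ as $r\to\infty$. Also, $\norm{\mathcal K_rf_a}^2\le h(r)A(r)$. Put $h(\infty)=A(\infty)=0$ and $v(r)=A(r)+\lambda/n$.

Without the corrections $\gamma_a$, the entry $\Gamma(r)_{ab}$ has mean $\{v(r)-A(r)/n\}\mathbb I_{\{a=b\}}$. By Hoeffding's decomposition, its variance is at most
\[
C\{h(r)A(r)/n+h(r)^2/n^2+n^{-3}\}\le C\{h(r)+1/n\}\,v(r)^2 .
\]
Let $E_K$, $K\ge1$, be the event that all coefficients of the $\gamma_a$ are bounded by $Kn^{-1/2}$. For each basis function $f$, the nonnegative quantity $n^{-2}\sum_{i,j}f(\bs_i)f(\bs_j)\Omega(r\norm{\bs_i-\bs_j})$ has mean at most $C\{h(r)+1/n\}$. Restricted to $E_K$, the same quantity for $\gamma_a$ thus has mean at most $CK^2\{h(r)+1/n\}v(r)$. Bounding the cross terms by the Cauchy--Schwarz inequality gives
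\[
\mathbb E\big[\mathbb I_{E_K}\norm{\Gamma(r)-v(r)\mathbf I}\big]\le CK^2\{h(r)+1/n\}^{1/2}\,v(r),\qquad0<r\le\infty .
\]
Take $\bar v=\int_{[0,R]}A\,dF+\int_{(R,\infty)}v\,dF+c_0\lambda/n$. Integrate the last bound over $r>R$, add the nugget term, and apply Markov's inequality together with \eqref{eq:lowfreq}. Choosing first $K$, then $R$, and then $n$ large makes $\Gamma/\bar v$ arbitrarily close to $\mathbf I$ with probability arbitrarily close to one. None of these choices depends on $F$ or $c_0$.

\medskip\emph{Lattice sites.}
Let $\Gamma_t$ be the matrix $\Gamma$ for the covariance $e^{-t\norm\bs^2}$, with $t=\infty$ representing the nugget. Note that $\Gamma_0=0$. By linearity, it suffices to show that $\Gamma_t$ is a multiple of $\mathbf I+o(1)$ uniformly in $t\in(0,\infty]$.

Fix $t_0$ and first let $t\le t_0$. The spectral measure $F_t$ is the law of the length of an $N(\mathbf0,2t\mathbf I_d)$ vector. Hence $\int A\,dF_t\ge t^{k'}/C(t_0)$, and $F_t(R,\infty)\le Ct^{k'}R^{-2k'}$ by Markov's inequality. Both $\Gamma(r)$ and $A(r)$ are uniformly bounded. By \eqref{eq:lowfreq},
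\[
\Big\|\Gamma_t\Big/\int A\,dF_t-\mathbf I\Big\|\le o(1)+C(t_0)R^{-2k'},\qquad k'\ge1 .
\]

For $t>t_0$, put $\tilde f_a=f_a+\gamma_a\mathbb I_B$. Summing over the lattice lags $\mathbf z$,
\[
(\Gamma_t)_{ab}=\frac1n\sum_{\mathbf z}e^{-t\norm{\mathbf z}^2}\Big\{\frac1n\sum_i\tilde f_a(\bs_i)\tilde f_b(\bs_i+\mathbf z)\Big\}.
\]
The expression in braces is $\lambda\mathbb I_{\{a=b\}}+O(\norm{\mathbf z})+o(1)$, uniformly in $\mathbf z$. By Poisson summation, $t^{d/2}\sum_{\mathbf z}e^{-t\norm{\mathbf z}^2}$ increases with $t$. Taking its logarithmic derivative shows that the probability weights proportional to $e^{-t\norm{\mathbf z}^2}$ have second moment at most $d/(2t)$. So $\Gamma_t$ is a multiple of $\mathbf I+O(t_0^{-1/2})+o(1)$. It remains to choose $t_0$, then $R$, and then $n$ large.
\end{proof}

\subsection*{A.4 Limits of testing}

\begin{proof}[Proof of Theorem~\ref{th:limits}]
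Write $\kappa=\kappa(\cM)$.

(a) Choose finitely many $\varphi_i\in C_c^\infty(D)$ that are orthogonal to $\cM$ and separate the points of $\cW/\cM$. Then $\sum_iA_{\varphi_i}$ is $O(r^{2\kappa})$ at zero and decreases rapidly at infinity. Functions $\psi\in L^2(D)$ orthogonal to $\cW$ are now chosen to dominate it.

Since $\cP_{\kappa+1}\not\subset\cW$, one such $\psi$ is not orthogonal to $\cP_{\kappa+1}$, and it satisfies $A_\psi(r)\ge r^{2\kappa}/C$ near zero. For large $r$, multiply $e^{-\norm\bs}$ by a function in $C_c^\infty(D)$ equal to one near the origin, and subtract a function in $C_c^\infty(D)$ to make the result orthogonal to $\cW$. This $\psi$ differs from $e^{-\norm\bs}$ by a Schwartz function, so $A_\psi(r)\ge r^{-2d-2}/C$ for large $r$. Finally, for each $r>0$, the plane waves of frequency $r$ span an infinite-dimensional space, so some $\psi\perp\cW$ has $A_\psi(r)>0$. By compactness, there are $\psi_1,\dots,\psi_J\perp\cW$ and $K$ such that
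\[
\sum_iA_{\varphi_i}\le K\sum_jA_{\psi_j}\qquad\text{on }[0,\infty).
\]

Reject $H_0$ when $\sum_iZ(\varphi_i)^2>Kt^2\sum_jZ(\psi_j)^2$. Let $\bar v=\sum_jQ_F(\psi_j)$. If $\bar v=0$, there is no rejection under $H_0$. Otherwise, under $H_0$,
\[
\mathbb P\Big\{\sum_iZ(\varphi_i)^2>Kt\bar v\Big\}\le1/t,\qquad\mathbb P\Big\{\sum_jZ(\psi_j)^2<\bar v/t\Big\}\le(J/t)^{1/2},
\]
because some $Z(\psi_j)$ has variance at least $\bar v/J$. A large $t$ therefore gives level $\alpha$ for all $F$. The right-hand side of the rejection rule does not depend on $m\in\cW$, while the left-hand side diverges as $\operatorname{dist}(m,\cM)\to\infty$.

(b) Let $X$ be a zero-mean Gaussian process with covariance $e^{-\norm\bs^2}$, independent of $\varepsilon$. Let $P$ be its Taylor polynomial of degree $\kappa$ at the origin, and let $P_\kappa$ be the homogeneous part of degree $\kappa$. The law of $P_\kappa$ is nondegenerate and $\cP_{\kappa+1}\not\subset\cM$, so $\operatorname{dist}(P_\kappa,\cM)>0$ almost surely.

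For $b,t>0$, the process $\varepsilon+bt^{-\kappa}X(t\,\cdot)$ satisfies (A1) and has zero trend. It is therefore rejected with probability at most $\alpha$. As $t\to0$, the function $t^{-\kappa}(X-P)(t\,\cdot)$ and all its derivatives tend to zero on compact sets. By \eqref{eq:cm}, applied conditionally on $X$, replacing $X$ by $P$ changes the rejection probability by $o(1)$.

The resulting trend $bt^{-\kappa}P(t\,\cdot)$ belongs to $\cP_{\kappa+1}\subset\cW$, and its distance to $\cM$ is $b\operatorname{dist}(P_\kappa,\cM)$. If $\pi$ denotes the infimum of the power, it follows that $\pi\,\mathbb P\{b\operatorname{dist}(P_\kappa,\cM)\ge\rho\}\le\alpha$. Letting $b\to\infty$ gives $\pi\le\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:floor}]
Call a harmonic \emph{low} if its degree is at most $k$ and has the parity of $k$. Let $J$ be the number of low harmonics, put $l=k+2J$, and take $\Lambda=J+1$. Let $g(\bs)=\norm\bs^{2J}Y_0(\bs)$, where $\ell(Y_0)=k$.

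Draw $x_1,\dots,x_J$ independently and uniformly on $[1,2]$. Given these, let $X$ be the isotropic Gaussian process whose spectral measure has a unit atom at each $\sqrt{x_j}$. Its Bessel expansion \citep{yadrenko} is
\[
X(\bs)=\sum_Y\sum_{i\ge0}c_{\ell(Y),i}\Big(\sum_{j=1}^J\xi_{Yj}\,x_j^{\ell(Y)/2+i}\Big)\norm\bs^{2i}Y(\bs),
\]
with nonzero constants $c_{\ell,i}$ and independent standard normal variables $\xi_{Yj}$. Let $P$ be the Taylor polynomial of $X$ of degree $l$.

The law of $P$ modulo $\cP_k$ has a density. To see this, note that the coefficients of degrees $k$ to $l$ attached to $Y$ are, up to nonzero constants, $\sum_ja_{Yj}x_j^i$ for $0\le i\le i_Y$. Here $a_{Yj}$ is $\xi_{Yj}$ times a power of $x_j$. Moreover, $i_Y=J$ for low harmonics and $i_Y<J$ for the others. The pair $(a,x)$ has a density, so it is enough to check that the differential of the coefficient map is onto almost surely.

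By Vandermonde's formula, the derivatives in $a$ span all directions for the harmonics that are not low. For each low harmonic, they span the hyperplane orthogonal to the coefficient vector of $\varpi(y)=\prod_j(y-x_j)$. The derivative in $x_j$ has inner product $a_{Yj}\varpi'(x_j)$ with this vector. The $J\times J$ matrix of these inner products is almost surely nonsingular, which proves the claim.

Let $U$ be an independent nondegenerate Gaussian element of $\cP_k$. Then $P+U$ has a density on $\cP_{l+1}$. By continuity of translation in $L^1$, there is $b>0$ such that $P+U$ and $P+U+bg$ are within $\eta/2$ in total variation.

Consider the trend $(U+bg)(t\,\cdot)$, for which $\beta=bt^l$, and the error $X(t\,\cdot)$ plus white noise with $\tau=t^{l+1/2}$. The remainder $(X-P)(t\,\cdot)$ is $O(t^{l+1})=o(\tau)$ in $L^2(D)$, so its effect in total variation is $o(1)$ as $t\to0$. For small $t$, the law of the data is thus within $\eta$ of the law obtained with $b=0$, which is a mixture of null laws. Hence the power is at most $\alpha+\eta$ for some value of $(x,U)$.

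On the other hand, take $\chi\in C_c^\infty(B_a)$ with integral one, and let
\[
\varphi=Y_0(\partial)\prod_j(\nabla^2+t^2x_j)\chi .
\]
This function is orthogonal to $\cP_k$, and its transform vanishes on the spectrum of $X(t\,\cdot)$. So $Q_F(\varphi)=O(\tau^2)$. Integration by parts gives $\ip\varphi g\to(-1)^kY_0(\partial)\nabla^{2J}g$, which is a nonzero constant. Therefore $\cG(F,\cM,B_a)=O(\tau^2)=O(t\beta^2)$ uniformly in $x$, and the result follows for small $t$.
\end{proof}

\end{document}
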